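# Training Univariate ReLU Networks With Many Outputs Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a two-layer ReLU network is in NP when there is one output, and is complete for the existential theory of the reals (∃ℝ) when there are two inputs and two outputs. Bertschinger *et al.* left open the case of one input and many outputs. We prove that it is ∃ℝ-complete, even at zero error and for equally spaced inputs. This hardness is tight to a single neuron. We derive an exact formula for the smallest width of an interpolating network with a skip connection, and construct such a network in polynomial time. For networks that have only an output bias, this gives an interpolant with at most one neuron more than the optimum. We then show that the skip connection does not help once errors are allowed: least-squares training is again ∃ℝ-complete, and its optimal value is NP-hard to approximate within any constant factor. This settles the complexity of least-squares fitting of a multivariate time series with several shared breakpoints. In all hardness results, the number of outputs is part of the input.

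**Keywords:** ReLU networks, empirical risk minimization, existential theory of the reals, free-knot splines, multi-task learning.

## 1 Introduction

To train a neural network is to select, from a class $\mathcal F$ fixed by the architecture, a mapping that agrees as well as possible with data points $(x_m,\mathbf y_m)$. The associated decision problem asks, for a given target error $\gamma\ge0$, whether some $f\in\mathcal F$ satisfies

$$\sum_m \|f(x_m)-\mathbf y_m\|_2^2\le\gamma. \tag{1}$$

The case $\gamma=0$ is interpolation and does not depend on the choice of the quadratic loss. We take $\mathcal F$ to be the class of fully connected networks with one hidden layer of $K$ rectified linear units (ReLUs). The complexity of (1) then depends on the input and output dimensions.

### 1.1 Scalar Outputs

With one output, Problem (1) becomes convex once one fixes the sign of each output weight and the data points on which each neuron is active. This is the basis of the algorithm of Arora *et al.* [4], and it places the problem in NP. Froese and Hertrich [12] proved that the problem is NP-hard with two inputs and $\gamma=0$.

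### 1.2 Vector Outputs

With several outputs, the difficulty becomes algebraic. Abrahamsen, Kleist, and Miltzow [2] proved ∃ℝ-completeness for specially wired architectures. Bertschinger *et al.* [8] proved it for fully connected networks with two inputs and two outputs. They represent each variable by a stripe in the input plane and impose constraints where stripes cross, so the second input is essential to their argument. They pose the case of a one-dimensional input and a multidimensional output as an open question [8, Section 4].

A closely related question arises in change-point detection, where a multivariate time series is fitted by a continuous piecewise-linear curve whose breakpoints are shared by all coordinates. Narula and Dey [15] recently gave polynomial-time algorithms for one freely placed breakpoint and left open the complexity for several.

### 1.3 Our Contributions

We answer the first question, and the second for the quadratic loss. With one input, and with the width and the number of outputs given as part of the instance, the classification is as follows.

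| | Interpolation | Least squares |
|---|---|---|
| Without skip connection | ∃ℝ-complete (Theorem 1) | ∃ℝ-complete (Theorem 1) |
| With skip connection | in P (Theorem 3) | ∃ℝ-complete (Theorem 2) |

On a line, the data points that encode different variables cannot be made to cross, so we need other ways for distant neurons to interact. In our first reduction, they interact through the slope of the network at the left end of the data, to which every left-facing neuron contributes. A skip connection removes this interaction, and interpolation becomes tractable. In our second reduction, they interact through the angles between the directions that the network cannot fit.

Our hardness proofs use a growing number of outputs. We do not decide whether ∃ℝ-hardness persists for a fixed number of outputs.

### 1.4 Connection to Sparse Splines

A univariate network with a skip connection is a linear spline with free knots. For scalar data, fitting with the fewest segments under a uniform error bound is a classical problem of planar geometry [13]. Debarre *et al.* [10] found the sparsest interpolant among those of least second-order total variation. Aziznejad, Debarre, and Unser [6, Theorem 4] proved that it is the sparsest of all interpolants, so that the minimum number of knots can be read from the signs of the second differences of the data.

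We also work with second differences, and Theorem 3 reduces to that count for one output. For vector data, agreement of signs is replaced by a positive linear dependence, which can involve arbitrarily many consecutive points.

Two other ingredients have precedents. The use of knots shared by two outputs to express an inversion is due to [8]. The fact that the orientations of the neurons decide whether an affine term costs extra neurons appears in the work of Dereich and Kassing [11].

### 1.5 Outline

Section 2 introduces the dual description of knot sequences that we use throughout. We state the hardness results in Section 3 and the interpolation algorithm in Section 4. Section 5 contains examples. The proofs are in the appendices.

## 2 Mathematical Preliminaries

### 2.1 Univariate Networks

The data consist of rational inputs $x_0<x_1<\dots<x_{M+1}$ and labels $\mathbf y_m\in\mathbb Q^D$, so that $M$ counts the interior points. A network of width $K$ is a mapping

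$$f(x)=\mathbf c_0+\mathbf c_1x+\sum_{k=1}^K\mathbf v_k\,\mathrm{ReLU}(w_kx-b_k), \tag{2}$$

where $\mathbf c_0,\mathbf c_1,\mathbf v_k\in\mathbb R^D$ and $w_k,b_k\in\mathbb R$. We distinguish three architectures.

- In a *skip* network, $\mathbf c_0$ and $\mathbf c_1$ are free.
- In a *biased* network, $\mathbf c_1=\mathbf 0$.
- In a *plain* network, $\mathbf c_0=\mathbf c_1=\mathbf 0$. This is the architecture of [8].

The *training problem* is to decide (1), given the data, $K$, and a rational $\gamma$.

In skip and biased networks, constant neurons can be absorbed into $\mathbf c_0$. By homogeneity, we then write each neuron as $\mathbf v_k\mathrm{ReLU}(\pm(x-t_k))$. We call $t_k$ its *knot*, and we say that it *faces left* if the sign is negative.

### 2.2 Second Differences

Define $\Delta:\mathbb R^{M+2}\to\mathbb R^M$ by

$$(\Delta z)_m=\frac{z_{m+1}-z_m}{x_{m+1}-x_m}-\frac{z_m-z_{m-1}}{x_m-x_{m-1}},\qquad m=1,\dots,M.$$

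This map is onto, and its kernel consists of the samples of affine functions. Applying it to each coordinate of the labels gives vectors $\mathbf a_1,\dots,\mathbf a_M\in\mathbb Q^D$. The labels can thus be specified by choosing $\mathbf y_0$, $\mathbf y_1$, and the $\mathbf a_m$ arbitrarily.

Let $\varphi_m$ be the hat function that equals $1$ at $x_m$, vanishes outside $(x_{m-1},x_{m+1})$, and is affine on the two intervals in between. A direct computation, classical in spline theory [9], shows that $\Delta$ maps the samples of $\mathrm{ReLU}(\pm(\cdot-t))$ to $(\varphi_m(t))_{m=1}^M$. Hence a network matches the labels up to an affine function if and only if

$$\mathbf a_m=\sum_{k=1}^K\varphi_m(t_k)\,\mathbf v_k,\qquad m=1,\dots,M. \tag{3}$$

### 2.3 Pulses

We associate a subspace with the knots $\mathbf t=(t_k)$ and a linear map with the labels:

$$\mathcal N(\mathbf t)=\Big\{p\in\mathbb R^M:\ \sum_m(-1)^mp_m\varphi_m(t_k)=0\ \text{ for all }k\Big\},\qquad Gp=\sum_m(-1)^mp_m\mathbf a_m .$$

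Every rational linear map $G:\mathbb R^M\to\mathbb R^D$ arises from labels that are computable in polynomial time.

**Definition 1.** A *pulse* is a vector $p\in\mathbb R^M$ with nonnegative entries whose support is a nonempty interval of indices. Pulses are *disjoint* if their supports are.

Let $C:\mathbb R^n\to\mathbb R^{n+2}$ denote convolution with $(1,2,1)$, for any length $n$, and set $\langle p,q\rangle_T=\langle Cp,Cq\rangle$. The matrix $T=C^{\mathsf T}C$ is Toeplitz with diagonals $(1,4,6,4,1)$. Therefore

$$\|p\|_T\le4\|p\|_2\ \text{ for all }p,\qquad \|p\|_T^2\ge6\|p\|_2^2\ \text{ for }p\ge0. \tag{4}$$

For a subspace $\mathcal P\subseteq\mathbb R^M$ with $T$-orthonormal basis $(q_l)$, we write $\|G\|_{\mathcal P}^2=\sum_l\|Gq_l\|_2^2$. This is the squared Hilbert–Schmidt norm of the restriction of $G$ to $\mathcal P$. It cannot decrease when $\mathcal P$ is enlarged.

**Lemma 1.** *The following statements hold.*

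1. *For any $K$ knots, $\mathcal N(\mathbf t)$ has dimension at least $M-K$ and has a basis of disjoint pulses.*
2. *The span of any $r\ge0$ disjoint pulses equals $\mathcal N(\mathbf t)$ for the following $M-r$ knots: the points $x_m$ with $m\in\{1,\dots,M\}$ outside all supports, and the points*
$$\frac{p_{m+1}x_m+p_mx_{m+1}}{p_m+p_{m+1}} \tag{5}$$
*for which $m$ and $m+1$ lie in the support of the same pulse $p$.*
3. *Some skip network with knots $\mathbf t$ interpolates the data if and only if $G$ vanishes on $\mathcal N(\mathbf t)$.*
4. *If $x_m=m$ for all $m$, the minimum loss over skip networks with knots $\mathbf t$ is $\|G\|^2_{\mathcal N(\mathbf t)}$.*

We prove Lemma 1 in Appendix A. It replaces the knots by pulses, in which the interpolation condition is linear.

### 2.4 The Existential Theory of the Reals

The class ∃ℝ consists of the decision problems that reduce in polynomial time to the solvability over $\mathbb R$ of a Boolean combination of polynomial equations and inequalities with integer coefficients. It contains NP and is contained in PSPACE.

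All three training problems belong to ∃ℝ, as in [2, 8]. Indeed, the graph of the ReLU is semialgebraic, and we may assume $K\le M+2$ because this width suffices to interpolate.

We reduce from ETR-INV, which is ∃ℝ-complete [1]. An instance is a list of equations of the forms

$$s_i=1,\qquad s_i+s_j=s_l,\qquad s_is_j=1, \tag{6}$$

and the question is whether they have a common solution in $[\tfrac12,2]^n$.

## 3 Hardness of Training With a Single Input

### 3.1 Interpolation Without a Skip Connection

Our first result answers the question of [8].

**Theorem 1.** *The training problem is ∃ℝ-complete for plain networks and for biased networks. It remains so when $\gamma=0$, $x_m=m$, and the labels have integer entries of magnitude $O(M^2)$.*

The proof is in Appendix B. We place small groups of data points side by side. Each group requires three neurons and leaves them one free parameter $s\in[\frac12,2]$. The output weight of the middle neuron is $(1+s)\mathbf g+(1+1/s)\mathbf g'$, where $\mathbf g$ and $\mathbf g'$ are vectors of our choice. The first two labels prescribe the sum of the weights of the left-facing neurons. Each output thus imposes one linear equation on all the parameters and their inverses.

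Since $\gamma=0$, the hardness holds for every nonnegative loss that vanishes exactly at a perfect fit.

### 3.2 Least Squares With a Skip Connection

A skip connection absorbs the equations used in Theorem 1. Nevertheless, the least-squares problem keeps its full difficulty.

**Theorem 2.** *The training problem is ∃ℝ-complete for skip networks, even when $x_m=m$.*

The proof is in Appendix C. For width $M-r$, we design the labels so that $r$ pulses must occupy $r$ prescribed blocks of indices. The loss is then $r$ plus a sum of squares. This sum vanishes exactly when all pulses encode the same assignment of the variables and consecutive pulses meet at a prescribed angle. Each angle imposes one inversion.

Skip networks of width $K$ are precisely the continuous piecewise-linear curves with at most $K$ shared breakpoints. Moreover, the knots that we use in yes-instances lie in $[x_1,x_M]$, which is the range allowed in [15]. Theorem 2 therefore applies to the dense least-squares problem of [15] when the number of breakpoints is part of the input.

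Computing the optimal loss remains hard when only a rough estimate is wanted.

**Proposition 1.** *Fix $\kappa\ge1$. Given data with $x_m=m$ and a rational $\gamma>0$, it is NP-hard to distinguish the case where some skip network of width $M-1$ has loss at most $\gamma$ from the case where all of them have loss greater than $\kappa\gamma$.*

We prove this in Appendix D. By comparison, width $M$ always gives zero loss.

## 4 Finding the Narrowest Interpolating Network

Let $K_{\rm skip}$, $K_{\rm biased}$, and $K_{\rm plain}$ be the smallest widths at which the three architectures interpolate the data.

**Definition 2.** A nonempty interval $I\subseteq\{1,\dots,M\}$ is *balanced* if there are numbers $p_m$ such that

$$\sum_{m\in I}(-1)^mp_m\mathbf a_m=\mathbf 0,\qquad p_m\ge1\ \text{ for all }m\in I. \tag{7}$$

We denote by $\nu$ the largest number of pairwise disjoint balanced intervals.

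**Theorem 3.** *For all inputs $x_0<\dots<x_{M+1}$ and any number of outputs, the following statements hold.*

1. *The minimum width with a skip connection is $K_{\rm skip}=M-\nu$.*
2. *An interpolating skip network of this width, with rational parameters, can be computed in polynomial time.*
3. *We have $K_{\rm skip}\le K_{\rm biased}\le K_{\rm skip}+1$ and $K_{\rm skip}\le K_{\rm plain}\le K_{\rm skip}+2$. Rational interpolating networks whose widths equal these upper bounds can be computed in polynomial time.*
4. *Deciding whether $K_{\rm biased}=K_{\rm skip}$ is ∃ℝ-complete.*

The proof is in Appendix E. The algorithm behind Item 2 has four steps.

1. Test every interval by solving the linear program (7).
2. Repeatedly select, among the balanced intervals to the right of those already selected, one with the smallest right endpoint.
3. Convert the corresponding solutions of (7) into knots by Item 2 of Lemma 1.
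4. Solve the linear system (3) for the $\mathbf v_k$, and choose $\mathbf c_0,\mathbf c_1$ to match $\mathbf y_0,\mathbf y_1$.

## 5 Examples and Discussions

### 5.1 Limitations of Weight Decay

Take $x_m=m$ and the five labels $(0,0),(0,0),(1,0),(3,1),(5,3)$. Then $\mathbf a_1=(1,0)$, $\mathbf a_2=(1,1)$, and $\mathbf a_3=(0,1)$. The only balanced interval is $\{1,2,3\}$, with $p=(1,1,1)$. The algorithm returns

$$f(x)=\big(2\,\mathrm{ReLU}(x-\tfrac32),\ 2\,\mathrm{ReLU}(x-\tfrac52)\big).$$

The origin lies in the interior of the triangle with vertices $-\mathbf a_1,\mathbf a_2,-\mathbf a_3$, so $K_{\rm skip}=2$ for all nearby data as well. For almost all such data, the interpolant of least weight norm connects the dots [14] and has three knots. In contrast with the scalar case [6], the narrowest interpolant therefore need not be among the minimum-norm ones.

### 5.2 Strict Positivity

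Take $\mathbf a_1=(1,0)$, $\mathbf a_2=(0,1)$, and $\mathbf a_3=(-1,0)$. No interval is balanced, so $K_{\rm skip}=3$. Yet the pulses $(1,\epsilon,1)$ give skip networks of width two whose loss tends to zero with $\epsilon$. The coefficients in (7) thus cannot be allowed to vanish.

### 5.3 Irrational Weights

In the reduction of Appendix B, the knots of any interpolating network of the prescribed width determine a solution of (6) through rational functions. The system $s_1=1$, $s_1+s_2=s_3$, $s_2s_3=1$ forces $s_3=(1+\sqrt5)/2$. It yields integer data for which every narrowest biased interpolant has an irrational parameter. By Theorem 3, one more neuron makes rational parameters sufficient.

## 6 Conclusion

A single input suffices for the training of two-layer ReLU networks to be ∃ℝ-complete. Without a skip connection, this holds at zero error, although the minimum width can be computed up to an additive error of two, or one with an output bias. With a skip connection, interpolation reduces to linear programming, while least squares remains ∃ℝ-complete. Whether a bounded number of outputs can produce the same algebraic hardness remains open.

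## Appendix

### A. Proof of Lemma 1

**Item 1:** Each knot contributes one linear equation, which gives the bound on the dimension. If $t_k=(1-\tau)x_m+\tau x_{m+1}$ with $0<\tau<1$ and $1\le m<M$, the equation is

$$(1-\tau)p_m=\tau p_{m+1}, \tag{8}$$

and we say that it links $m$ to $m+1$. For any other knot, the equation is trivial or has the form $p_m=0$.

The links partition $\{1,\dots,M\}$ into intervals, and the system decouples over these intervals. On each of them, (8) makes every entry a fixed positive multiple of the first. The solution space on that interval is therefore either zero or spanned by a pulse.

**Item 2:** The knot $x_m$ imposes $q_m=0$ on $q\in\mathcal N(\mathbf t)$. By (8), the knot (5) imposes $q_m/p_m=q_{m+1}/p_{m+1}$. Together, these equations define the span of the pulses. A support of size $n$ uses $n-1$ knots, so there are $M-r$ knots in total.

**Items 3 and 4:** The sample vectors of scalar skip networks with knots $\mathbf t$ form the space

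$$V=\big\{z\in\mathbb R^{M+2}:\ \Delta z\in\operatorname{span}\{(\varphi_m(t_k))_m: k=1,\dots,K\}\big\}.$$

With $S=\operatorname{diag}((-1)^m)$, we have $V^\perp=\Delta^{\mathsf T}S\,\mathcal N(\mathbf t)$. Let $Y$ be the matrix whose rows are the labels. Then $Y^{\mathsf T}\Delta^{\mathsf T}Sp=Gp$. Hence all columns of $Y$ lie in $V$ if and only if $G$ vanishes on $\mathcal N(\mathbf t)$.

For fixed knots, the outputs are fitted independently by orthogonal projection onto $V$. The minimum loss is thus $\sum_l\|Y^{\mathsf T}z_l\|_2^2$, where $(z_l)$ is an orthonormal basis of $V^\perp$. When $x_m=m$, we have $S\Delta\Delta^{\mathsf T}S=T$. We may then take $z_l=\Delta^{\mathsf T}Sq_l$ for a $T$-orthonormal basis $(q_l)$ of $\mathcal N(\mathbf t)$, which proves Item 4. ∎

### B. Proof of Theorem 1

The inputs are consecutive integers, so $\varphi_m(t)=\max(0,1-|t-m|)$. We first analyze one group of six indices, numbered locally from $0$ to $5$.

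**Lemma 2.** *Let $\mathbf g,\mathbf g'$ be linearly independent and let*

$$(\mathbf a_0,\dots,\mathbf a_5)=(\mathbf 0,\ \mathbf g,\ 2\mathbf g+\mathbf g',\ \mathbf g+2\mathbf g',\ \mathbf g',\ \mathbf 0). \tag{9}$$

*Any solution of (3) for $m=1,\dots,4$ has at least three knots in $(0,5)$. Three neurons with knots $0<t_1\le t_2\le t_3<5$ solve (3) for $m=0,\dots,5$ if and only if, for some $s\in[\frac12,2]$,*

$$t_1=2-\frac1{3-s},\qquad t_2=2+\frac1{1+s},\qquad t_3=3+\frac1{3-1/s},$$

$$\mathbf v_1=(3-s)\mathbf g,\qquad \mathbf v_2=(1+s)\mathbf g+(1+1/s)\mathbf g',\qquad \mathbf v_3=(3-1/s)\mathbf g'.$$

*Proof.* Say that a knot $t$ *meets* $m$ if $|t-m|<1$. A knot meets at most two indices, and these are consecutive. The vectors $\mathbf a_1,\dots,\mathbf a_4$ are pairwise linearly independent. Hence each of the indices $1,\dots,4$ is met, and no two of them are met solely by one and the same knot. Two knots would have to meet $\{1,2\}$ and $\{3,4\}$, which violates this. So at least three are needed.

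Now consider a solution with three knots. Since $1$ and $4$ are met, $t_1<2$ and $t_3>3$. If $t_2\le2$, then $3$ and $4$ are met solely by $t_3$, which is impossible. By symmetry, $2<t_2<3$. Thus $1$ is met solely by $t_1$, so $\mathbf v_1\ne\mathbf 0$, and $\mathbf a_0=\mathbf 0$ forces $t_1\ge1$. Likewise, $t_3\le4$.

Put $\alpha=1/(2-t_1)\ge1$ and $\beta=1/(t_3-3)\ge1$. The equations for $m=1,4$ read $\mathbf v_1=\alpha\mathbf g$ and $\mathbf v_3=\beta\mathbf g'$. These neurons contribute $(\alpha-1)\mathbf g$ at $m=2$ and $(\beta-1)\mathbf g'$ at $m=3$. The two remaining equations become

$$(3-t_2)\mathbf v_2=(3-\alpha)\mathbf g+\mathbf g',\qquad (t_2-2)\mathbf v_2=\mathbf g+(3-\beta)\mathbf g'.$$

With $s=(3-t_2)/(t_2-2)>0$, comparing coefficients gives $3-\alpha=s$ and $3-\beta=1/s$. Adding the two equations gives $\mathbf v_2$. The conditions $\alpha,\beta\ge1$ are equivalent to $s\in[\frac12,2]$. Conversely, the stated values satisfy all six equations. ∎

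**Subset Sums:** Let $\Sigma\subset\mathbb R^2$ be the set of all subset sums $(\xi,\eta)$ of the three vectors

$$(3-s,\,0),\qquad(1+s,\,1+1/s),\qquad(0,\,3-1/s),$$

as $s$ ranges over $[\frac12,2]$. The ranges of $\xi$ and of $\sigma=\xi+\eta$ are as follows.

| Subset | $\emptyset$ | $\{1\}$ | $\{3\}$ | $\{1,3\}$ | $\{2\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|---|
| $\xi$ | $0$ | $[1,\frac52]$ | $0$ | $[1,\frac52]$ | $[\frac32,3]$ | $4$ | $[\frac32,3]$ | $4$ |
| $\sigma$ | $0$ | $[1,\frac52]$ | $[1,\frac52]$ | $[\frac72,4]$ | $[4,\frac92]$ | $[\frac{11}2,7]$ | $[\frac{11}2,7]$ | $8$ |

The first coordinates of points of $\Sigma$ thus form the set $\Xi=\{0\}\cup[1,3]\cup\{4\}$. We claim that, for $(\xi,\eta)\in\Sigma$,

$$\sigma-3\in\Xi\ \text{ and }\ 2\sigma-6\in\Xi\iff(\xi,\eta)=(1+s,\,1+1/s)\ \text{ for some }s\in[\tfrac12,2]. \tag{10}$$

The left side forces $\sigma\in\{3\}\cup[4,5]$. By the table, the subset is either $\{2\}$, or $\{1,3\}$ with $6-s-1/s=4$. In the latter case $s=1$ and $(\xi,\eta)=(2,2)$, which also has the required form. Conversely, $\sigma\in[4,\frac92]$ implies that $\sigma-3$ and $2\sigma-6$ lie in $[1,3]$.

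**A Linear System Over $\Sigma$:** Given an instance of ETR-INV, introduce three pairs of unknowns $(\xi_i,\eta_i)$, $(\xi_i',\eta_i')$, $(\xi_i'',\eta_i'')$ for each variable $s_i$, with the equations

$$\xi_i'=\xi_i+\eta_i-3,\qquad \xi_i''=2\xi_i+2\eta_i-6.$$

Translate the three types of equations in (6) into $\xi_i=2$, $\ \xi_i+\xi_j-\xi_l=1$, and $\xi_i=\eta_j$, respectively. By (10), the instance is solvable if and only if this linear system has a solution with every pair in $\Sigma$. The correspondence is $s_i=\xi_i-1$.

Next, give each pair $(\xi,\eta)$ a twin $(\bar\xi,\bar\eta)$, with the equations $\xi-\bar\xi=0$ and $\eta-\bar\eta=0$. This does not affect solvability. After renumbering the $B=6n$ pairs, the system reads

$$\sum_{j=1}^B(\xi_j\mathbf g_j+\eta_j\mathbf g_j')=\mathbf d,\qquad(\xi_j,\eta_j)\in\Sigma, \tag{11}$$

where $\mathbf g_j,\mathbf g_j',\mathbf d\in\mathbb Z^D$ have entries bounded by an absolute constant and $D$ is the number of equations. In the two rows that tie pair $j$ to its twin, the columns $\mathbf g_j,\mathbf g_j'$ form plus or minus the identity matrix. They are therefore linearly independent.

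**Biased Networks:** Let $M=6B$, $K=3B$, $\mathbf y_0=\mathbf 0$, and $\mathbf y_1=-\mathbf d$. Define $\mathbf a_{6j-5},\dots,\mathbf a_{6j}$ by (9), using $\mathbf g_j,\mathbf g_j'$. The resulting labels have integer entries of magnitude $O(M^2)$.

By Lemma 2, a solution of (3) has at least three knots in each of the disjoint intervals $(6j-5,6j)$. With $K=3B$, it has exactly three in each and no others. A knot in one of these intervals meets no index of another group. The solutions of (3) are therefore exactly those given by Lemma 2, with one independent parameter per group and arbitrary orientations of the neurons. In particular, $K_{\rm skip}=3B$.

A solution of (3) extends to an interpolating biased network if and only if $f(1)-f(0)=-\mathbf d$, since $\mathbf c_0$ can then be chosen to match $\mathbf y_0$. All knots exceed $1$, so

$$f(1)-f(0)=-\sum_{k\text{ faces left}}\mathbf v_k .$$

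The possible contributions of group $j$ to the last sum are exactly the vectors $\xi\mathbf g_j+\eta\mathbf g_j'$ with $(\xi,\eta)\in\Sigma$. Hence a biased network of width $K$ interpolates the data if and only if (11) is solvable.

**Plain Networks:** Append to every label a coordinate equal to $1$, and allow width $K+1$. A biased interpolant of the original data gives a plain interpolant of the new data by adding the constant neuron $\mathrm{ReLU}(0\cdot x+1)$.

Conversely, suppose that a plain network of width $K+1$ interpolates the new data. The span of the sample vectors of its neurons contains the all-ones vector and every column of the original label matrix. The all-ones vector can be exchanged for one of these $K+1$ vectors without changing the span. The other $K$ neurons and an output bias then interpolate the original data.

Membership in ∃ℝ was noted in Section 2.4. ∎

### C. Proof of Theorem 2

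We first put ETR-INV into a form in which a solution can be chosen to have a known norm.

**Lemma 3.** *From an instance of ETR-INV, one can compute in polynomial time a rational linear system $As=b$ in $N$ variables, which implies $\sum_is_i=5N/4$, and pairs of indices $(\alpha_j,\beta_j)$, $j=1,\dots,r-1$, with the following properties.*

1. *If the instance is solvable, then $As=b$ has a solution in $[\frac12,2]^N$ such that $\sum_is_i^2=59N/32$ and $s_{\alpha_j}s_{\beta_j}=1$ for all $j$.*
2. *If $As=b$ has a solution with positive entries for which all products $s_{\alpha_j}s_{\beta_j}$ are equal, then the instance is solvable.*

*Proof.* Keep the linear equations of the instance, and record each inversion as a pair. Add a variable constrained to equal $1$, and pair it with itself. For each original variable $s$, add two pairs of new variables $(u,u')$ and $(w,w')$, with the equations

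$$3(u+u'-2)=s-\tfrac12,\qquad 3(w+w'-2)=2-s. \tag{12}$$

Finally, for each variable $s$ introduced so far, including the original ones, add three variables $\bar s,z,\bar z$ with $s+\bar s=z+\bar z=\frac52$. Each resulting quadruple sums to $5$.

In Item 2, all products equal $1$ because of the variable paired with itself. Positivity then gives $u+u'\ge2$ and $w+w'\ge2$. By (12), the original variables lie in $[\frac12,2]$, so they solve the instance.

In Item 1, the sum $u+1/u$ takes every value in $[2,\frac52]$ for $u\in[\frac12,2]$, so (12) can be satisfied within the range. In each quadruple, write $s=\frac54+\mu$ with $|\mu|\le\frac34$, and set $z=\frac54+\sqrt{9/16-\mu^2}$. All four values lie in $[\frac12,2]$, and their squares sum to $\frac{25}4+\frac98=\frac{59}8$. ∎

**Encoding of an Assignment:** Let $L=9N-2$, $M=rL$, $K=M-r$, and $\gamma=r$. Split $\{1,\dots,M\}$ into $r$ consecutive *blocks* of length $L$. We identify a vector supported in a block with an element of $\mathbb R^L$. This preserves $\|\cdot\|_T$.

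Call the $3N$ positions $1,4,7,\dots,L$ of a block its *slots*. The standard basis vectors $e_i$ of the slots are pairwise $T$-orthogonal, with $\|e_i\|_T^2=6$. Let $\omega\in\mathbb R^L$ equal $12$ outside the slots, $-10$ at the two end slots, and $-20$ at the interior slots. It is $T$-orthogonal to every slot vector, because $6(-10)+5\cdot12=0$ and $6(-20)+10\cdot12=0$.

For each block $j$, choose a map $\pi_j$ from the slots to $\{1,\dots,N\}$ that takes each value exactly three times. We require $\pi_j(L)=\alpha_j$ and $\pi_{j+1}(1)=\beta_j$ for $j<r$. For $(s,h)\in\mathbb R^N\times\mathbb R$, define a vector in block $j$ by

$$F_j(s,h)=h\,\omega+\sum_{\text{slots }i}\big(30s_{\pi_j(i)}+7h\big)e_i .$$

Its entries are

$$12h\ \text{ outside the slots},\qquad 30s_{\pi_j(i)}-13h\ \text{ at interior slots},\qquad 30s_{\pi_j(i)}-3h\ \text{ at end slots}. \tag{13}$$

In particular, $F_j$ is injective. By orthogonality,

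$$\|F_j(s,h)\|_T^2=h^2\|\omega\|_T^2+18\sum_{i=1}^N(30s_i+7h)^2 .$$

When $h=1$, $\sum s_i=5N/4$, and $\sum s_i^2=59N/32$, this equals the known rational number

$$q_0=\|\omega\|_T^2+18N\big(900\cdot\tfrac{59}{32}+420\cdot\tfrac54+49\big).$$

Vectors in distinct nonadjacent blocks are $T$-orthogonal. For $p$ in one block and $p'$ in the next, we have $\langle p,p'\rangle_T=4p_Lp_1'+p_{L-1}p_1'+p_Lp_2'$. Substituting (13) gives

$$\langle F_j(s,h),F_{j+1}(s,h)\rangle_T=3600\,s_{\alpha_j}s_{\beta_j}-36h^2. \tag{14}$$

Let $O_j$ be a linear map of $\mathbb R^L$ that permutes the slot vectors so as to carry $\pi_j$ to $\pi_1$ and fixes their $T$-orthogonal complement. It is a rational $T$-isometry that fixes $\omega$. Hence $U_j=CO_j$ satisfies

$$\|U_jp\|_2=\|p\|_T,\qquad U_jF_j=CF_1, \tag{15}$$

and $CF_1$ is injective.

**The Penalty:** Let $W=\{(s,h):As=hb\}$. Let $R_j$ be the Euclidean orthogonal projector of $\mathbb R^L$ with kernel $F_j(W)$, and let $R=\operatorname{diag}(R_1,\dots,R_r)$. These matrices are rational. Define

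$$\delta=\min\big\{\|R_jp\|_1:\ 1\le j\le r,\ \ p\in\mathbb R^L,\ \ p\ge0,\ \ \|p\|_1=1,\ \ p_1p_L=0\big\}.$$

This number is computed by $2r$ linear programs, so it has polynomial bit size.

We claim that $\delta>0$. Otherwise, some nonzero $p=F_j(s,h)\ge0$ with $(s,h)\in W$ has a zero end entry. By (13), $h\ge0$. Every variable occupies an interior slot, so $30s_i\ge13h$ for all $i$. Both end entries are then at least $10h$, which forces $h=0$. Now $s\ge0$ and $\sum_is_i=5Nh/4=0$. Thus $p=0$, a contradiction.

**The Labels:** Set $\lambda=4M/\delta$ and $\rho=3564/q_0$. Let $\Gamma$ be the $r\times r$ tridiagonal matrix with ones on the diagonal and $\rho$ on the two adjacent diagonals. Writing $p^{(j)}$ for the $j$th block of $p$, choose the labels so that

$$Gp=(G_1p,\dots,G_rp,\ \lambda Rp),\qquad G_ip=\sum_{j=1}^r\Gamma_{ij}\,U_jp^{(j)} .$$

There are $r(L+2)+M$ outputs, and the construction takes polynomial time.

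**A Sum-of-Squares Identity:** For $j=1,\dots,r$, let $q_j\ge0$ be supported in block $j$ with $\|q_j\|_T=1$. Let $\mathcal P$ be their span. By (15), each $X_j=U_jq_j$ is a Euclidean unit vector. Define

$$Jp=\big(\langle p,q_1\rangle_TX_1,\ \dots,\ \langle p,q_r\rangle_TX_r,\ 0\big).$$

For a $T$-orthonormal basis $(u_l)$ of $\mathcal P$, we have $\sum_l\langle u_l,q_i\rangle_Tu_l=q_i$. Consequently,

$$\|J\|_{\mathcal P}^2=\sum_i\|q_i\|_T^2\|X_i\|_2^2=r,\qquad \sum_l\langle Gu_l,Ju_l\rangle=\sum_i\langle G_iq_i,X_i\rangle=\sum_i\|X_i\|_2^2=r .$$

Expanding $\|G-J\|^2_{\mathcal P}$ now gives

$$\|G\|_{\mathcal P}^2=r+\|G-J\|_{\mathcal P}^2 .$$

Thus $\|G\|_{\mathcal P}^2\le r$ if and only if $Gq_j=Jq_j$ for all $j$. This means that $Rq_j=0$ and $\Gamma_{ij}X_j=\langle q_j,q_i\rangle_TX_i$ for all $i,j$.

The last equation holds automatically unless $|i-j|=1$. In that case, both sides are nonnegative multiples of unit vectors, and $\Gamma_{ij}=\rho>0$. We conclude that $\|G\|_{\mathcal P}^2\le r$ if and only if

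$$Rq_j=0\ \ (j\le r),\qquad X_1=\dots=X_r,\qquad\langle q_j,q_{j+1}\rangle_T=\rho\ \ (j<r). \tag{16}$$

**From a Solution to a Network:** Take $s$ as in Item 1 of Lemma 3, and let $q_j=F_j(s,1)/\sqrt{q_0}$ for $j=1,\dots,r$. Since $s_i\ge\frac12$, all entries in (13) are positive. The $q_j$ are therefore disjoint pulses of unit $T$-norm. They satisfy (16) by the definition of $R$, by (15), and by (14). Items 2 and 4 of Lemma 1 give a skip network of width $M-r$ with loss $r$.

**From a Network to a Solution:** Suppose that a skip network of width $M-r$ has loss at most $r$. By Items 1 and 4 of Lemma 1, there are disjoint pulses $q_1,\dots,q_r$ whose span $\mathcal P$ satisfies $\|G\|_{\mathcal P}^2\le r$. Order them from left to right and normalize them in $\|\cdot\|_T$. Then $\lambda^2\|Rq_j\|_2^2\le\|Gq_j\|_2^2\le r$.

Assume that the support of some $q_j$ contains no entire block. Since this support is an interval, $q_j$ vanishes at one end of every block. By the definition of $\delta$ and by (4),

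$$\|Rq_j\|_1\ge\delta\|q_j\|_1\ge\delta/4 .$$

This gives $\lambda^2\|Rq_j\|_2^2\ge\lambda^2\delta^2/(16M)=M>r$, a contradiction. Each of the $r$ disjoint supports therefore contains an entire block. Since the $r$ blocks cover all indices, the support of $q_j$ is exactly block $j$, and (16) holds.

The first condition in (16) gives $q_j=F_j(s^j,h^j)$ with $(s^j,h^j)\in W$. By the second condition and the injectivity of $CF_1$, all $(s^j,h^j)$ equal a common $(s,h)$. The entries in (13) are positive, so $h>0$ and $s>0$. By the third condition and (14), the products $s_{\alpha_j}s_{\beta_j}$ are all equal. Item 2 of Lemma 3, applied to $s/h$, shows that the instance is solvable.

Membership in ∃ℝ was noted in Section 2.4. ∎

### D. Proof of Proposition 1

Pulses are dense in the nonnegative orthant. By Items 1, 2, and 4 of Lemma 1, the infimum of the loss at width $M-1$ is therefore

$$\min_{p\ge0,\ p\ne0}\ \frac{\|Gp\|_2^2}{\|p\|_T^2}. \tag{17}$$

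We encode a two-prover game in this quotient, in the spirit of the inapproximability of quadratic programming [7].

**Label Cover:** An instance consists of a bipartite graph with sides $U,V$ in which all vertices of $U$ have the same positive degree, a finite alphabet $\Lambda$, and a map $\pi_{uv}:\Lambda\to\Lambda$ for each edge. A labeling $(\ell_w)_{w\in U\cup V}$ satisfies the edge $uv$ if $\pi_{uv}(\ell_u)=\ell_v$. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\epsilon$ can be satisfied [3, 5, 16]. We fix a rational $\epsilon$ with $0<\epsilon<5/(96\kappa)$.

**Construction:** Let $n=|U|$, and index the $M=n|\Lambda|$ coordinates of $p$ by $U\times\Lambda$, in any order. Put

$$\mu(p)=\frac1n\sum_{u,\ell}p_{u,\ell},\qquad q_{uv}(\ell')=\sum_{\ell:\,\pi_{uv}(\ell)=\ell'}p_{u,\ell}.$$

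Let $Rp$ list the linear forms $\sum_\ell p_{u,\ell}-\mu(p)$ for all $u$, and $q_{uv}(\ell')-q_{u'v}(\ell')$ for all $\ell'$ and all edges $uv,u'v$. Choose the data so that $Gp=(\mu(p),\,n\epsilon^{-2}Rp)$, and set $\gamma=1/(5n)$.

**Satisfiable Instances:** Let $p$ be the indicator vector of the labels on $U$ in a satisfying labeling. Then $\|Gp\|_2=1$, and $\|p\|_T^2\ge6n$ by (4). Hence (17) is at most $1/(6n)<\gamma$, and some network has loss at most $\gamma$.

**Instances of Value at Most $\epsilon$:** Take $p\ge0$, scaled so that $\mu(p)=1$. By (4), $\|p\|_T^2\le16\|p\|_2^2\le16n^2$. If $\|Rp\|_\infty\ge\epsilon$, the quotient in (17) is at least $1/(16\epsilon^2)$.

Otherwise, $\sum_\ell p_{u,\ell}\le2$ for every $u$. Give $u$ a label that attains $m_u=\max_\ell p_{u,\ell}$. For each nonisolated $v$, fix a neighbor $u'$ and draw the label of $v$ from a probability distribution that dominates $q_{u'v}/2$. An edge $uv$ is then satisfied with probability at least $(m_u-\epsilon)/2$. Averaging over the edges gives $\sum_um_u\le3\epsilon n$. Therefore

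$$\|p\|_T^2\le16\|p\|_2^2\le32\sum_um_u\le96\,\epsilon n,$$

while $\|Gp\|_2\ge1$.

In both cases, the quotient is at least $1/(96\epsilon n)>\kappa\gamma$. ∎

### E. Proof of Theorem 3

**Item 1:** By rescaling, an interval is balanced if and only if it is the support of a pulse $p$ with $Gp=\mathbf 0$. If a skip network of width $K$ interpolates the data, Items 1 and 3 of Lemma 1 provide at least $M-K$ disjoint such pulses. Hence $K\ge M-\nu$. Conversely, $\nu$ disjoint balanced intervals give an interpolant of width $M-\nu$, by Items 2 and 3 of that lemma.

**Item 2:** There are $M(M+1)/2$ linear programs (7). Each is solved in polynomial time and, if feasible, yields a rational solution of polynomial size.

The greedy rule is the usual one for interval scheduling. By induction on $j$, its $j$th interval exists and ends no later than the $j$th interval of any disjoint balanced family with at least $j$ members. It therefore selects $\nu$ intervals.

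The resulting knots are rational. System (3) is solvable by Item 3 of Lemma 1, and Gaussian elimination finds a rational solution in polynomial time.

**Item 3:** The lower bounds hold because biased and plain networks are skip networks. For the upper bounds, observe that for $x\ge x_0$,

$$\mathbf c_0+\mathbf c_1x=\mathbf c_1\,\mathrm{ReLU}(x-x_0)+(\mathbf c_0+\mathbf c_1x_0)\,\mathrm{ReLU}(0\cdot x+1).$$

Apply this to the network of Item 2. In a biased network, the second term requires no neuron.

**Item 4:** Since $K_{\rm skip}$ is computable in polynomial time, the question reduces to a training problem and lies in ∃ℝ. It is ∃ℝ-hard because the biased instances of Appendix B have $K=K_{\rm skip}$. ∎
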